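# On the Memory Needed to Grant Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Player I wins a delay game with lookahead $k$ exactly when controller wins the corresponding game under delay $2k$. However, controller is shown her own past actions, while Player I has to remember hers. We ask what this costs. For an $\omega$-regular condition that Player I wins for every $k$, we study the least number of states of a deterministic finite-state winning strategy for her, as a function of $k$.

This function is always $O(k)$ and can be $\Theta(k)$. Our main result is that a whole spectrum of slower rates occurs. Every nondecreasing positive integer function $f$ that satisfies $f(2k)\le 2f(k)$ and $f(k)=O(k/\log k)$, and is computable in space $O(\log k)$, is the memory requirement of some such condition, up to constant factors. So are $k/\log\log k$, $k/\log\log\log k$, and so on. Whether the memory requirement is bounded is undecidable, and in fact $\Sigma^0_2$-complete. In each of the games we construct, controller wins under all these delays with a single finite-state machine.

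**Keywords:** delay games, games under delayed control, finite-state strategies.

## 1. Introduction

Reactive synthesis is commonly phrased as a game of infinite duration between a system and its environment. A solution is a winning strategy, and it can be built if a finite-state machine implements it. When the system learns of the environment's moves late, one would like to know how the size of this machine depends on the delay.

For a finite-state specification that can be met under every delay, one might expect just two cases. Either the machine never has to measure the delay, and its size is constant, or it needs a timer, and its size is linear. We show that this is far from true for machines that read only the opponent's moves.

### 1.1. Delay Games and Games under Delayed Control

In the delay games of Hosch and Landweber [HL72], Player I must stay $k$ letters ahead of Player O. Holtmann, Kaiser, and Thomas [HKT12] bounded the lookahead that Player O needs for $\omega$-regular conditions. Klein and Zimmermann [KZ16] showed that, for deterministic parity automata, it is ExpTime-complete to decide whether some lookahead suffices.

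In the games under delayed control of Chen et al. [CFL+21], controller sees the play with a fixed delay. Fränzle, Kröger, Winter, and Zimmermann [FKWZ25] gave translations under which Player I wins with lookahead $k$ if and only if controller wins under delay $2k$.

These two players have different inputs. Controller reads a play prefix, which includes her own actions. Player I reads only the letters of Player O. As noted in [FKWZ25], a player can reconstruct her own moves, so this does not affect who wins. But the reconstruction takes memory.

### 1.2. Strategies in Delay Games

Winter and Zimmermann [WZ20] studied finite-state strategies for Player O, who may need exponentially many states in $k$ just to store the lookahead. Klein and Zimmermann [KZ15] studied strategies for Player I that win for every evolution of the lookahead. Using a non-regular condition, they showed that such strategies can benefit from access to her own moves. Their strategies have unrestricted memory. To our knowledge, the growth of Player I's memory with the lookahead has not been studied.

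### 1.3. Our Contributions

Let $L$ be an $\omega$-regular condition that Player I wins for every lookahead. Let $\mathrm{mem}_L(k)$ be the least size of a deterministic machine with which she wins for lookahead $k$. We prove that $\mathrm{mem}_L(k)=O(k)$ and that all the rates in Table 1 occur.

The *admissible* functions are the nondecreasing positive integer functions $f$ with $f(2k)\le2f(k)$ and $f(k)=O(k/\log k)$ that are computable in space $O(\log k)$. Up to constant factors, they include $\log^*k$, $\log\log k$, $\log k$, $k/\log k$, and $k^\alpha$ for every rational $0\le\alpha<1$.

| winning condition | states for Player I | states for controller |
|---|---|---|
| one for each admissible $f$ (Theorem 4.3) | $\Theta(f(k))$ | $O(1)$ |
| one for each $j\ge1$ (Theorem 5.1) | $\Theta(k/\log^{(j)}k)$ | $O(1)$ |
| Example 2.1 | $\Theta(k)$ | $O(1)$ |

*Table 1. Memory for lookahead $k$ and delay $2k$. Here $\log^{(j)}$ is the $j$-fold iterated logarithm. The alphabets and the hidden constants depend on the condition.*

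We also show that $\mathrm{mem}_L$ can tend to infinity as slowly as any given computable, nondecreasing, unbounded function, and that its boundedness is $\Sigma^0_2$-complete. Thus one can decide whether Player I wins for every lookahead, but not whether she can do so with bounded memory.

The proofs rest on one observation. Suppose that an $m$-state machine must eventually repeat any signal that lasts forever. Then it must also repeat any signal that lasts $m$ steps. So Player O can use the letters in transit as a tape with about $k/m$ cells, and the smaller the machine is, the longer his tape becomes. On this tape he runs a computation whose steps the machine has to count. Balancing these two demands on the machine yields the desired rate.

Player O may drop cells of the tape. We deal with this using two ideas from the theory of lossy machines. A computation that is restarted forever in bounded space eventually runs without losses [May03], and counters can be arranged so that losses only decrease them [Sch02].

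## 2. Preliminaries

Throughout, $k\ge1$, and logarithms are binary unless a base is given. We use the standard effective closure properties of $\omega$-regular languages. A deterministic parity automaton accepts if the largest color seen infinitely often is even.

### 2.1. Delay Games

Let $L\subseteq(\Sigma_I\times\Sigma_O)^\omega$. In the delay game $\Gamma_k(L)$, Player I (she) picks $a_0\cdots a_k$, Player O (he) picks $b_0$, she picks $a_{k+1}$, he picks $b_1$, and so on. We identify a play with its outcome $\binom{a_0}{b_0}\binom{a_1}{b_1}\cdots$ and call the indices *positions*. Player O wins if the outcome is in $L$, and Player I wins otherwise.

We call $L$ *resilient* if it is $\omega$-regular and Player I wins $\Gamma_k(L)$ for every $k$.

### 2.2. Machines for Player I vs. Machines for Controller

A *machine* for Player I consists of a finite set $M$ of states, an initial state $s_0$, and functions
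$$\mathrm{upd}\colon M\times(\Sigma_O\cup\{\bot\})\to M,\qquad \mathrm{out}\colon M\to\Sigma_I .$$
With lookahead $k$, it plays according to
$$a_t=\mathrm{out}(s_t),\qquad s_{t+1}=\mathrm{upd}(s_t,b_{t-k}),$$
where $b_i=\bot$ for $i<0$. Thus $a_t$ depends only on $b_0,\dots,b_{t-k-1}$. We write $r_t=s_{t+k}$ for the state in which $b_t$ is read, so that
$$r_{t+1}=\mathrm{upd}(r_t,b_t),\qquad a_{t+k}=\mathrm{out}(r_t).$$

The machine *wins* $\Gamma_k(L)$ if Player I wins the resulting play for every word $b_0b_1\cdots$. We let $\mathrm{mem}_L(k)$ be the least number of states of such a machine. The machine may depend on $k$.

In the corresponding game under delayed control $\mathcal G(\overline L)$ of [FKWZ25, Section 3], controller picks the $a_t$, environment picks the $b_t$, and controller wins if the outcome is not in $L$. Under delay $2k$, she chooses $a_t$ on the basis of the pairs $(a_i,b_i)$ with $i<t-k$. A *machine for controller* is therefore defined as above, except that it reads $(a_{t-k},b_{t-k})$ in place of $b_{t-k}$ when $t\ge k$.

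**Example 2.1.** Let $\Sigma_O=\{0,1\}$ and $\Sigma_I=\{0,1,\diamond\}$. Player I wins if, for some $t\ge1$, her word belongs to $\diamond^{t}\,b_0\,\diamond^*\,b_t\,\Sigma_I^\omega$. That is, she must repeat her opponent's first bit, and then the bit he played at the position of that repetition. She can do so with $O(k)$ states, by answering at positions $k+1$ and $2k+2$.

Conversely, run a winning machine against $0^\omega$, and let $t<t'$ be the positions of its first two bits. Then $t>k$, as otherwise flipping $b_0$ defeats it. Likewise $t'>t+k$, as otherwise flipping $b_t$ defeats it. The states $s_{t+1},\dots,s_{t'}$ are linked by the same input letter, and only the last one outputs a bit. So they are pairwise distinct, and $\mathrm{mem}_L(k)\ge k+1$.

Controller needs no timer. After repeating $b_0$, she waits for a pair whose first component is a bit and repeats its second component.

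**Remark 2.2.** Our lower bounds never use how $a_0\cdots a_k$ and $r_0$ are produced. They remain valid if Player I may choose these free of charge.

## 3. From Clocks to Delay Games

In this section we turn a space-bounded computation into a winning condition and determine the memory needed to win it. We begin with the mechanism that lets Player O store data.

### 3.1. Relays

Fix an alphabet $\Delta$, a symbol $\#\notin\Delta$, and a finite set $E$ of *events*. A *token* is an element of $T=(\Delta\cup\{\#\})\times\{0,1\}$. Its first component is its *symbol*. The second component lets equal symbols follow each other, as in the alternating bit protocol [BSW69]. The players' letters are
$$a_t=(x_t,z_t)\in(T\cup\{\Box\})\times\{\mathsf{alarm},\mathsf{quiet}\},\qquad b_t=(y_t,e_t)\in T\times(E\cup\{\mathsf{none}\}).$$
All the conditions built from these letters require the following of Player I.

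> **(C)** If $y_0y_1\cdots$ is eventually constant, then $x_0x_1\cdots$ is eventually constant with the same value.

**Lemma 3.1.** *Suppose that all plays of a machine with lookahead $k$ satisfy (C), and let $y\in T$. If, in some play, $r_t$ lies on a cycle of the map $s\mapsto\mathrm{upd}(s,(y,\mathsf{none}))$, then $x_{t+k}=y$ in that play.*

*Proof.* If Player O continues $b_0\cdots b_{t-1}$ with $(y,\mathsf{none})^\omega$, then the state $r_t$ recurs forever. By (C), the first component of $\mathrm{out}(r_t)$ is $y$. ∎

A position $t$ is an *emission* if $t=0$ or $y_t\ne y_{t-1}$. It *emits* the symbol of $y_t$. A play, together with a set of *sampling positions*, is a *relay* if the following hold.

1. The emitted symbols spell a finite or infinite word $c_0\#c_1\#\cdots$ with all $c_i\in\Delta^+$. If it is finite, it ends with $\#$.
2. Every sampling position $t$ is an emission after the first $\#$, and $x_t$ is a token, called a *sample*. Consecutive samples are different tokens.
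3. Whenever $c_{i+1}$ exists, the emission of the $\#$ closing it is a sampling position. The symbols sampled during the emissions of $c_{i+1}\#$ spell $c'_i\#$ for some $c'_i\in\Delta^+$.

Intuitively, Player O sends $c_i$ and gets back $c'_i$ while he is sending $c_{i+1}$.

A *change* is a position $t>0$ with $x_t\neq x_{t-1}$. Player I *forwards* in a play if $x_0=\Box$ and every change $t$ satisfies $t>k$ and $x_t=y_{t-k-1}$. The *origin* of such a change is the last emission at or before $t-k-1$.

**Lemma 3.2.** *In a relay in which Player I forwards, every $c'_i$ is a subsequence of $c_i$. If, moreover, the changes with origin in $c_i$ are pairwise at least $d$ positions apart, then $|c'_i|\le\lceil k/d\rceil+1$.*

*Proof.* Assign to each sample the origin of the last change at or before it. This origin precedes the sample and carries the same token. As consecutive samples differ, their origins strictly increase.

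The $\#$'s closing $c'_0,\dots,c'_i$ thus have $i+1$ distinct origins. All of them are emissions of $\#$ before the one closing $c_{i+1}$, and there are exactly $i+1$ such emissions. Hence, for every $i$, the $\#$ closing $c'_i$ originates from the $\#$ closing $c_i$. So the letters of $c'_i$ originate in $c_i$, in order.

Let $\tau$ be the emission of the $\#$ closing $c_i$. All letters of $c'_i$ are sampled after $\tau$. Each of them but the first stems from a change after the previous sample, and hence after $\tau$. That change has its origin in $c_i$, so it occurs no later than $\tau+k$. This gives $|c'_i|-1$ changes among $k$ consecutive positions, pairwise at least $d$ apart. ∎

### 3.2. Clocks

Call $g\colon\mathbb N\to\mathbb N$ *suitable* if it is nondecreasing, $g(0)=0$, and the binary expansion of $g(n)$ is computable from $1^n$ in space $O(n)$, output included.

A *clock* for $g$ consists of an alphabet $\Delta$, two disjoint regular sets $\mathit{Tick},\mathit{Reset}\subseteq\Delta^+$, and a length-preserving map $\mathrm{next}\colon\Delta^+\to\Delta^+$ whose graph is a regular language over $\Delta\times\Delta$. For each $n\ge1$, we require the following.

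- $\mathit{Reset}$ contains a word of length $n$.
- For every such word $c$, the sequence $\mathrm{next}(c),\mathrm{next}^2(c),\dots$ reaches $\mathit{Reset}$, and it visits $\mathit{Tick}$ exactly $g(n)$ times before first doing so.

**Lemma 3.3.** *Every suitable $g$ has a clock. It can be computed from a Turing machine for $g$ and its space bound.*

*Proof.* By tape compression, there is a deterministic one-tape machine that behaves as follows on $n$ blank cells with marked ends. It stays on these cells, computes $g(n)$, counts down to zero while entering a special state once per decrement, and halts.

Write its configurations as words of length $n$, attaching the state to the scanned cell. Let $\mathit{Tick}$ consist of the configurations in the special state, and $\mathit{Reset}$ of the halting ones. Let $\mathrm{next}$ map each halting configuration to the initial configuration of the same length, and each other configuration that has a successor to that successor. On all remaining words, let it be the identity. A finite automaton can check each of these cases. ∎

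**Transformation 3.4.** Fix a clock for $g$ and let $E=\{\mathsf{tick},\mathsf{reset}\}$. A play *follows the clock* if

- it is a relay with infinitely many emissions, in which all emissions after the first $\#$ are sampling positions,
- $c_{i+1}=\mathrm{next}(c'_i)$ for all $i$, and
- the emission of the $\#$ closing $c_i$ carries the event $\mathsf{tick}$ if $c_i\in\mathit{Tick}$ and the event $\mathsf{reset}$ if $c_i\in\mathit{Reset}$, and there are no other events.

Player I wins a play if it satisfies (C) and the following two conditions.

> **(A1)** If there are infinitely many ticks and only finitely many resets, then there are infinitely many alarms.
>
> **(A2)** If the play follows the clock and has infinitely many resets, then there are only finitely many alarms.

Let $L_g$ be the set of all other plays.

Since $\mathrm{next}$ preserves length, $c'_i$ is sampled at exactly the positions where $c_{i+1}$ is emitted. So following the clock is an $\omega$-regular property, and $L_g$ is effectively $\omega$-regular.

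Note that (C) and (A1) apply to all plays, whether or not they follow the clock. The lower bound exploits this.

**Lemma 3.5.** *If a machine with $m$ states wins $\Gamma_k(L_g)$, then $g(\lfloor k/m\rfloor)\le m$.*

*Proof.* Let $n=\lfloor k/m\rfloor$. We may assume $n\ge1$. Pick $c_0\in\mathit{Reset}$ of length $n$ and put $c_{i+1}=\mathrm{next}(c_i)$. Let $o_0,o_1,\dots$ be tokens with alternating bits whose symbols spell $c_0\#c_1\#\cdots$. Define positions by
$$p_{q(n+1)+i}=q(k+m)+im\qquad(q\ge0,\ 0\le i\le n).$$
As $nm\le k$, for all $i\geq0$ we have
$$p_{i+1}\ge p_i+m\qquad\text{and}\qquad p_{i+n+1}=p_i+m+k .$$
Let Player O play $y_t=o_i$ for $p_i\le t<p_{i+1}$, with the events prescribed by Transformation 3.4.

We first show that the resulting play follows the clock. The state $r_{p_i+m}$ arises from $r_{p_i+1}$ by reading $(o_i,\mathsf{none})$ exactly $m-1$ times. There are only $m$ states, so $r_{p_i+m}$ lies on a cycle for this letter. Lemma 3.1 gives $x_{p_{i+n+1}}=o_i$. The sampling positions are $p_{n+1},p_{n+2},\dots$, so the samples are $o_0,o_1,\dots$, and $c'_i=c_i$ for all $i$.

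Hence the play follows the clock. It has infinitely many resets, with exactly $g(n)$ ticks between consecutive ones.

Suppose that $g(n)>m$. Between any two consecutive resets there are then tick positions $t<t'$ with $r_t=r_{t'}$. The word $b_0\cdots b_{t-1}(b_t\cdots b_{t'-1})^\omega$ has infinitely many ticks and finitely many resets. By (A1), one of the states $r_t,\dots,r_{t'-1}$ outputs an alarm. So the original play has an alarm at some position in $[t+k,t'+k)$. It therefore has infinitely many alarms, which contradicts (A2). ∎

For the upper bound, Player I first limits the length of the tape and then counts ticks. She never does both at once, so the two costs add.

**Lemma 3.6.** *For all $d\ge1$ and $B\ge0$, there is a machine with $O(d+B)$ states that wins $\Gamma_k(L_g)$ for every $k$ with $g(\lceil k/d\rceil+1)\le B$.*

*Proof.* The machine stores and outputs a value $x$, initially $\Box$. It works in two phases.

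1. Until it reads a token with symbol $\#$, it outputs $\mathsf{alarm}$ and overwrites $x$ with every $d$-th token it reads.
2. From then on, it overwrites $x$ with every token it reads. It also keeps a counter, initially $0$, which a reset sets to $0$ and a tick increases, up to a maximum of $B+1$. It outputs $\mathsf{alarm}$ exactly when the counter is $B+1$.

This takes at most $(|T|+1)(d+B+2)$ states. In every play, the machine forwards and satisfies (C) and (A1).

For (A2), consider a play that follows the clock and has infinitely many resets. By Lemma 3.2,
$$|c_1|=|c'_0|\le\lceil k/d\rceil+1\qquad\text{and}\qquad |c_{i+1}|=|c'_i|\le|c_i|\ \text{ for all } i.$$
So the lengths stabilize at some $n\le\lceil k/d\rceil+1$. From then on $c'_i$ is a subsequence of $c_i$ of the same length. Thus $c'_i=c_i$ and $c_{i+1}=\mathrm{next}(c_i)$. Eventually there are exactly $g(n)\le B$ ticks between consecutive resets, and no further alarm is raised. ∎

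## 4. Results

We first bound the memory for all resilient conditions. Then we draw the consequences of Section 3.

### 4.1. A Linear Upper Bound

Storing all pending letters would take exponentially many states in $k$. Player I can avoid this by playing long periodic words. The proof adapts the abstraction of words by their effect on an automaton from [HKT12, KZ16].

**Theorem 4.1.** *If $L$ is resilient and recognized by a deterministic parity automaton with $n$ states, then $\mathrm{mem}_L(k)\le2^{O(n^3)}\cdot k$.*

*Proof.* Let $\mathcal A$ be a deterministic parity automaton with $n$ states for the complement of $L$, and let $q_0$ be its initial state. The *profile* $h(w)$ of a word $w\in\Sigma_I^+$ is the set of triples $(p,\kappa,q)$ such that, for some $\beta\in\Sigma_O^{|w|}$, the run from $p$ on $\binom w\beta$ ends in $q$ and the largest color of a state it enters is $\kappa$.

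The profiles of two words determine that of their concatenation, and there are $H\le2^{n^3}$ profiles. Let $W$ contain one shortest word for each profile. These words have length at most $H$. Call $v\in W$ a *loop* if $h(vv)=h(v)$.

Consider the following finite parity game, which starts in $(q_0,\varepsilon)$. In $(p,v)$, Player I picks $u\in W$ and a loop $v'$. Player O then picks $(p,\kappa,p')\in h(vuv')$. This produces the color $\kappa$ and leads to $(p',v')$. Player I wins if the largest color produced infinitely often is even. One of the players has a positional winning strategy [EJ91].

Suppose it is Player O. By Ramsey's theorem, there is an $R$ such that every word of length $R$ has a prefix $uv'v''$ with nonempty factors and $h(v')=h(v'')=h(v'v'')$. We show that Player O wins $\Gamma_{2R}(L)$.

He maintains the following invariant. He has played $\tau$ letters, the auxiliary play is in $(p,v)$, and $\mathcal A$ is in state $p$ after $\tau$ positions. Moreover, $a_\tau a_{\tau+1}\cdots$ begins with a word $\bar v$ of length at most $R$ that has the profile of $v$. Initially both words are empty.

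He sees the $R$ letters after $\bar v$ and finds a prefix $uv'v''$ of them as above. He feeds the representatives of $u$ and $v'$ to his auxiliary strategy. It answers with a triple in $h(\bar vuv')$, and he plays letters realizing this triple. The invariant holds again, with $v''$ in the role of $\bar v$. The resulting run of $\mathcal A$ is rejecting, which contradicts resilience.

So Player I has a positional winning strategy. In $\Gamma_k(L)$, she plays a word
$$u_1v_1^{k+1}\;u_2v_2^{k+1}\;u_3v_3^{k+1}\cdots .$$
Cut it into the segments $u_1v_1,\ v_1^ku_2v_2,\ v_2^ku_3v_3,\dots$, and let $p_i$ be the state of $\mathcal A$ after segment $i$. Put $(p_0,v_0)=(q_0,\varepsilon)$. She takes $(u_{i+1},v_{i+1})$ to be her auxiliary move in $(p_i,v_i)$.

At least $k$ positions lie between segment $i$ and $u_{i+1}$, so she learns $p_i$ in time. Segment $i$ has the profile of $v_{i-1}u_iv_i$. Hence the run of $\mathcal A$ induces an auxiliary play consistent with her strategy, and is accepting.

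While writing $u_iv_i^{k+1}$, her machine stores $v_{i-1}$, $u_i$, $v_i$, and the current offset, which is below $H(k+2)$. These data determine the letter $a_{t-k}$ that goes with the letter $b_{t-k}$ being read. They also show when segment $i$ has been read completely. So the machine can track the state of $\mathcal A$ and save $p_i$, using $O(n^2H^4k)$ states in total. ∎

### 4.2. Growth Rates

For suitable $g$, define
$$\varphi_g(k)=\min\{m\ge1 : g(\lfloor k/m\rfloor)\le m\}.$$
The minimum exists since $g(0)=0$.

**Theorem 4.2.** *For every suitable $g$, the condition $L_g$ is resilient and $\mathrm{mem}_{L_g}(k)=\Theta(\varphi_g(k))$.*

*Proof.* Lemma 3.5 gives the lower bound. For the upper bound, let $m=\varphi_g(k)$, $d=4m$, and $B=m+g(2)$.

If $k\le4m$, then $\lceil k/d\rceil+1\le2$. Otherwise,
$$\lceil k/d\rceil+1<\frac k{4m}+2<\frac km-1<\lfloor k/m\rfloor .$$
In both cases $g(\lceil k/d\rceil+1)\le B$. So Lemma 3.6 yields a winning machine with $O(m)$ states. ∎

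Recall that a function $f$ from positive integers to positive integers is *admissible* if it is nondecreasing, satisfies $f(2k)\le2f(k)$ and $f(k)=O(k/\log k)$, and is computable in space $O(\log k)$.

**Theorem 4.3.** *For every admissible $f$, there is a resilient $L$ with $\mathrm{mem}_L(k)=\Theta(f(k))$.*

*Proof.* Monotonicity and repeated doubling give
$$f(k')<2\,\frac{k'}{k}\,f(k)\qquad\text{for all }k'\ge k.\tag{1}$$
Put $g(0)=0$ and, for $n\ge1$,
$$g(n)=\max\{m\ge1: f(nm)\ge m\}.$$
This set contains $1$. Choose an integer $C\geq1$ with $f(k)\le Ck/\log k$ for $k\ge2$. Then $f(nm)\ge m$ implies $m\le2^{Cn}$. So $g$ is well defined, and it is computable in space $O(n)$ by trying all such $m$. It is also nondecreasing, and hence suitable. By Theorem 4.2, it remains to show that $\varphi_g=\Theta(f)$.

For the upper bound, let $m=2f(k)$ and $n=\lfloor k/m\rfloor$. We claim that $g(n)\le m$, which is clear for $n=0$. So let $n\ge1$ and $m'>m$. If $nm'<k$, then $f(nm')\le f(k)<m'$. Otherwise, (1) gives $f(nm')<m'\cdot nm/k\le m'$. This proves the claim, so $\varphi_g(k)\le2f(k)$.

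For the lower bound, let $m=\varphi_g(k)$ and $n=\lfloor k/m\rfloor$. If $n\ge1$, then $2m>g(n)$ and $2nm>k$, so $f(k)\le f(2nm)<2m$. If $n=0$, then $m>k$, and (1) gives $f(k)<2f(1)m$. ∎

**Example 4.4.** Let $\lambda(k)$ be the number of binary digits of $k$. The functions $\lambda(k)$, $\lambda(\lambda(k))$, $1+\log^*k$, and $\lceil2^{\lambda(k)}/\lambda(k)\rceil$ are admissible. So is $\lceil k^\alpha\rceil$ for rational $0\le\alpha<1$. This gives the rates listed in the introduction. For instance, the rate $\sqrt k$ arises from $g(n)=n$, a clock that ticks once per tape cell.

The memory can also diverge as slowly as computability permits.

**Theorem 4.5.** *Let $F$ be a computable, nondecreasing, unbounded function on the positive integers, with positive integer values. There is a resilient $L$ such that $\mathrm{mem}_L(k)\to\infty$ and $\mathrm{mem}_L(k)=O(F(k))$.*

*Proof.* Fix a Turing machine for $F$. Let $g(n)$ be the largest value $F(i)$ with $1\le i\le n$ that it computes within $n$ steps, or $0$ if there is none. Then $g$ is suitable and unbounded, and $g\le F$. Hence $\varphi_g(k)\le\max(1,g(k))\le F(k)$.

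For fixed $m$, the inequality $\varphi_g(k)\le m$ implies $g(\lfloor k/m\rfloor)\le m$, which fails for large $k$. So $\varphi_g(k)\to\infty$, and Theorem 4.2 applies. ∎

### 4.3. Undecidability

**Theorem 4.6.** *The following problems are $\Sigma^0_2$-complete, even for resilient conditions. Given a deterministic parity automaton for $L$:*

1. *Is $\mathrm{mem}_L$ bounded?*
2. *Is there one machine for Player I that wins $\Gamma_k(L)$ for every $k$?*

*Proof.* Whether a given machine wins $\Gamma_k(L)$ for a given $k$ is decidable. It is an emptiness test on the product of the machine, a queue of $k$ letters, and the automaton. There are finitely many machines of each size, so both problems are in $\Sigma^0_2$.

It is $\Sigma^0_2$-complete to decide whether a Turing machine halts on only finitely many inputs [Soa87]. Given a Turing machine, let $g(n)$ be the number of inputs $i<n$ on which it halts within $n$ steps. This function is suitable, and an automaton for the resilient condition $L_g$ can be computed.

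If the Turing machine halts on exactly $B$ inputs, then $g\le B$. Lemma 3.6 with $d=1$ then gives one machine for all $k$, so both answers are positive. If it halts on infinitely many inputs, then $g$ is unbounded. By Lemma 3.5, both answers are negative. ∎

## 5. Refining the Picture: Between $k/\log k$ and $k$

A clock with $n$ cells ticks at most $2^{O(n)}$ times between resets, which is why Theorem 4.3 stops at $k/\log k$. Faster sublinear rates exist too. To obtain them, we let Player O extend his tape, so that Player I has to limit its length and count at the same time.

**Theorem 5.1.** *For every $j\ge1$, there is a resilient $K_j$ with $\mathrm{mem}_{K_j}(k)=\Theta(k/\log^{(j)}k)$.*

Let $\Delta=\{1,\dots,j\}\times\{0,1\}$ and $E=\{1,\dots,j\}$. A *block of level $\ell$* is a nonempty word over $\{\ell\}\times\{0,1\}$, read as a binary number. A *stack* is a word $w_1\cdots w_\ell$ in which each $w_i$ is a block of level $i$.

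A play *follows the stack rules* if it is a relay with finitely many emissions, $c_0$ is a block of level $1$, and the following hold whenever $c_{i+1}$ exists.

- The word $c'_i$ is a stack $w_1\cdots w_\ell$ with $w_\ell$ nonzero. It is sampled at the first $|c'_i|$ emissions of $c_{i+1}$.
- We have $c_{i+1}=w_1\cdots w_{\ell-1}w_\ell^-w_{\ell+1}$. Here $w_\ell^-$ has the length of $w_\ell$ and a value smaller by one. The factor $w_{\ell+1}$ is an arbitrary block of level $\ell+1$, and is absent if $\ell=j$.
- The first emission of $c_{i+1}$ carries the event $\ell$.

No other events may occur. Player I wins a play if it satisfies (C) and the following two conditions.

> **(S1)** If there are infinitely many events, then there is an alarm.
>
> **(S2)** If the play follows the stack rules, then there is no alarm.

Let $K_j$ be the set of all other plays. It is $\omega$-regular, because $w_1\cdots w_\ell$ is sampled at the same positions at which $w_1\cdots w_\ell^-$ is emitted. Theorem 5.1 follows from the next two lemmas.

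**Lemma 5.2.** *The condition $K_j$ is resilient, and $\mathrm{mem}_{K_j}(k)=O(k/\log^{(j)}k)$.*

*Proof.* Let $N\ge1$ be a parameter. Put $n_1=N$ and $d_{j+1}=1$, and for $1\le\ell\le j$ put
$$B_\ell=2^{n_\ell+2},\qquad n_{\ell+1}=n_\ell B_\ell,\qquad d_\ell=\lceil k/n_\ell\rceil .$$

The machine keeps counters $\gamma_\ell<B_\ell$, initially $0$. On event $\ell$, it increments $\gamma_\ell$ and sets $\gamma_{\ell+1},\dots,\gamma_j$ to $0$. From that letter until just before the next event, it overwrites $x$ with every $d_{\ell+1}$-th token it reads. It starts with $x=\Box$ and uses the period $d_1$ before the first event. It is quiet until a counter overflows. After that, it raises alarms and copies every token forever.

The machine forwards. Each event increases $(\gamma_1,\dots,\gamma_j)$ lexicographically, so infinitely many events cause an overflow. This gives (S1). It also shows that $x$ is overwritten infinitely often in every play, which gives (C).

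For (S2), consider a play that follows the stack rules, and suppose that $\gamma_\ell$ is the first counter to overflow. A new block of level $\ell$ is created only by the event $\ell-1$, or at the start if $\ell=1$. At that point $\gamma_\ell=0$ and the period is $d_\ell$. By Lemma 3.2, at most $\lceil k/d_\ell\rceil+1\le n_\ell+1$ letters of the block are sampled.

Until the next event smaller than $\ell$, the block can only stay the same, become shorter, or be decremented. So its sampled versions at the events $\ell$ in this stretch are pairwise distinct. There are fewer than $B_\ell$ blocks of level $\ell$ and length at most $n_\ell+1$, so $\gamma_\ell$ does not overflow. This contradiction proves (S2).

Since $B_1\cdots B_\ell=n_{\ell+1}/N$, the number of states is
$$O\Big(\sum_{\ell=0}^{j}B_1\cdots B_\ell\,d_{\ell+1}\Big)=O(k/N+n_{j+1}).$$
We have $n_{\ell+1}\le8^{n_\ell}$. For large $k$, take $N=\lfloor\log_8^{(j)}\sqrt k\rfloor=\Theta(\log^{(j)}k)$. Then $n_{j+1}\le\sqrt k$, and the bound follows. ∎

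**Lemma 5.3.** *We have $\mathrm{mem}_{K_j}(k)=\Omega(k/\log^{(j)}k)$.*

*Proof.* Let $k$ be large, and define
$$\nu_j=\lceil\log(k+2)\rceil,\qquad \nu_\ell=\lceil\log(2(j+1)\nu_{\ell+1}+2)\rceil\ \ (\ell<j),\qquad h_\ell=\Big\lfloor\frac k{(j+1)\nu_\ell}\Big\rfloor .$$
Then $\nu_1=\Theta(\log^{(j)}k)$ and $h_\ell\ge k/(2(j+1)\nu_\ell)$. Consequently,
$$2^{\nu_j}-1>k\qquad\text{and}\qquad(2^{\nu_\ell}-1)\,h_{\ell+1}>k\quad(\ell<j).\tag{2}$$
It suffices to show that no machine with $m<h_1$ states wins. Suppose that one does.

*The play.* In an interval of length $k$, lay out consecutive *slots* from the left. There are $\nu_\ell$ slots of length $h_\ell$ for each level $\ell=1,\dots,j$ in turn, followed by one slot of length $h_1$ for $\#$. Their total length is at most $k$.

Player O proceeds in passes. Pass $i$ starts at a position $\sigma_i$, with $\sigma_0=0$. In it, he emits each letter of $c_i\#$ at the start of its slot in $[\sigma_i,\sigma_i+k)$. He alternates the bits of the tokens and plays the events that the rules prescribe. Every new block of level $\ell$, including $c_0$, consists of $\nu_\ell$ ones. Let
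$$R_i=\{r_t:\sigma_i<t\le\sigma_i+k\},\qquad\rho_i=|R_i| .$$

He obtains $c'_i$ from $c_i$ in two steps.

1. If some block has a level $\ell$ with $h_\ell\le\rho_i$, he deletes the first such block and all later ones. We call these blocks *lost*.
2. While the last block has value zero, he deletes it.

If nothing remains, he stops emitting. Otherwise he forms $c_{i+1}$ according to the rules and puts $\sigma_{i+1}=\sigma_i+k+\rho_i$. The tuple of block values, with absent blocks counted as zero, decreases lexicographically. So he eventually stops.

*The play follows the stack rules.* Suppose that pass $i+1$ exists. Consider a token $y$ of $c_i\#$ that is not deleted, and let $p$ be its emission. Its slot is longer than $\rho_i$. For $\#$, this holds because $h_1>m$.

Hence $r_{p+1},\dots,r_{p+\rho_i+1}$ belong to $R_i$ and are linked by the letter $(y,\mathsf{none})$. Two of them coincide, so $r_{p+\rho_i}$ lies on a cycle for this letter. By Lemma 3.1, $x_{p+\rho_i+k}=y$. This position is the start of the same slot in pass $i+1$, so the samples there spell $c'_i\#$.

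Consecutive samples differ, since they were either emitted consecutively or exactly one of them has the symbol $\#$. By (S2), the play has no alarm.

*The sets $R_i$ are pairwise disjoint.* Otherwise there are $t<t'$ with $r_t=r_{t'}$ such that $b_t\cdots b_{t'-1}$ contains an event. Repeating this factor forever gives a play with infinitely many events that visits only states of the original play. It has no alarm, which contradicts (S1). Therefore
$$\sum_i\rho_i\le m<k.\tag{3}$$

*On every level, some block is never lost.* Here we follow a block through its decrements. On level $1$, the claim holds because $h_1>m$.

Consider a block of level $\ell<j$ that is never lost. It is decremented $2^{\nu_\ell}-1$ times, and each decrement creates a block of level $\ell+1$. Suppose that all of these are lost. They are lost in distinct passes, and each such pass $i$ has $\rho_i\ge h_{\ell+1}$, because the block of level $\ell$ is not lost. This contradicts (2) and (3).

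So some block of level $j$ is decremented $2^{\nu_j}-1>k$ times. Each of these passes has $\rho_i\ge1$, which contradicts (3). ∎

## 6. Controller's View

In the games above, Player I spends states on timers that slow down her forwarding. Controller can instead wait until she sees her own last change.

**Theorem 6.1.** *Let $L$ be the condition of Example 2.1, a condition $L_g$ with $g$ suitable, or a condition $K_j$. There is one machine for controller that wins $\mathcal G(\overline L)$ under delay $2k$ for every $k$.*

*Proof.* Example 2.1 has already been treated. In the other cases, the machine stores $x$, initially $\Box$. On reading the pair $((x',z),(y,e))$, it overwrites $x$ with $y$ if and only if $x'=x$. So controller forwards.

The value $x$ is overwritten infinitely often: every change is an overwrite, and if $x$ is eventually constant, then it is overwritten at all late steps. This gives (C).

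We claim that changes are more than $k$ positions apart. Suppose that $t$ is a change and that $x$ is constant on the $k+1$ preceding positions. This holds for the first change. The values $x_{t+1},\dots,x_{t+k}$ are computed from the pairs at positions $t-k,\dots,t-1$, which carry the old value. So none of $t+1,\dots,t+k$ is a change, and the hypothesis holds again at the next change.

By Lemma 3.2, $|c'_i|\le2$ for all $i$ in every relay. For $L_g$, the machine uses the tick counter of Lemma 3.6 from the start, with $B=g(2)$. For $K_j$, it uses the counters of Lemma 5.2 with all $B_\ell=8$, and raises an alarm on overflow. The proofs of (A1), (A2), (S1), and (S2) carry over with the length bound $2$. Neither machine depends on $k$. ∎

## 7. Conclusion

We have studied how many states Player I needs in an $\omega$-regular delay game that she wins for every lookahead. Linearly many always suffice and are sometimes necessary. Every admissible rate occurs, as does $k/\log^{(j)}k$ for every $j\ge1$, and boundedness is $\Sigma^0_2$-complete. In the same games, controller needs only constant memory. So the correspondence of [FKWZ25] preserves winning, but not the size of winning machines.

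Two questions remain open. Our intermediate rates use liveness conditions, and we do not know which rates occur when Player I has a reachability objective. We also do not know whether a sublinear memory requirement can come arbitrarily close to linear, in the way that Theorem 4.5 comes arbitrarily close to constant.

## References

- [BSW69] K. A. Bartlett, R. A. Scantlebury, and P. T. Wilkinson. A note on reliable full-duplex transmission over half-duplex links. *Commun. ACM* 12(5), 1969.
- [CFL+21] M. Chen, M. Fränzle, Y. Li, P. N. Mosaad, and N. Zhan. Indecision and delays are the parents of failure – taming them algorithmically by synthesizing delay-resilient control. *Acta Informatica* 58, 2021.
- [EJ91] E. A. Emerson and C. S. Jutla. Tree automata, mu-calculus and determinacy. *FOCS* 1991.
- [FKWZ25] M. Fränzle, P. Kröger, S. Winter, and M. Zimmermann. On the existence of reactive strategies resilient to delay. *Log. Methods Comput. Sci.* 21(1), 2025. arXiv:2305.19985.
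- [HKT12] M. Holtmann, Ł. Kaiser, and W. Thomas. Degrees of lookahead in regular infinite games. *Log. Methods Comput. Sci.* 8(3), 2012.
- [HL72] F. A. Hosch and L. H. Landweber. Finite delay solutions for sequential conditions. *ICALP* 1972.
- [KZ15] F. Klein and M. Zimmermann. What are strategies in delay games? Borel determinacy for games with lookahead. *CSL* 2015. arXiv:1504.02627.
- [KZ16] F. Klein and M. Zimmermann. How much lookahead is needed to win infinite games? *Log. Methods Comput. Sci.* 12(3), 2016. arXiv:1412.3701.
- [May03] R. Mayr. Undecidable problems in unreliable computations. *Theor. Comput. Sci.* 297, 2003.
- [Sch02] Ph. Schnoebelen. Verifying lossy channel systems has nonprimitive recursive complexity. *Inf. Process. Lett.* 83(5), 2002.
- [Soa87] R. I. Soare. *Recursively Enumerable Sets and Degrees.* Springer, 1987.
- [WZ20] S. Winter and M. Zimmermann. Finite-state strategies in delay games. *Inf. Comput.* 272, 2020. arXiv:1704.08887.
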